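\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Number of Partitions That Are\\ Almost Envy-Free for Both Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partition of indivisible items into two bundles is \emph{symmetrically envy-free up to one item (symEF1)} for two agents if it yields an EF1 allocation no matter who receives which bundle.
We show that any two agents with monotonic valuations over $m$ items have at least $2^m/(20m)$ such partitions, and that the worst-case number is $(\sqrt3/\pi+o(1))\,2^m/m$.
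The constant is attained by additive agents whose interests partially overlap.
The proof establishes an asymptotically sharp isoperimetric inequality of codimension two on the hypercube.
\end{abstract}

\section{Introduction}

Items often have to be bundled before it is known who will receive each bundle.
Aid packages are prepared ahead of their distribution, and two heirs may agree to form two lots and then toss a coin.
In such situations, fairness should be a property of the partition itself.
For indivisible items, the usual benchmark is \emph{envy-freeness up to one item (EF1)}, which tolerates envy as long as it disappears once some item is taken out of the envied bundle \citep{LiptonMaMo04}.
The stricter benchmark \emph{EFX} asks that it disappear whichever item is taken out.
A partition into two bundles is EF1 for an agent if the agent is satisfied in the first sense with either bundle.

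\citet{Suksompong20} determined the minimum number of EF1 allocations of $m$ items between two agents with monotonic valuations.
His proof draws up a list of EF1 partitions for each agent, and uses the vertex isoperimetric inequality on the hypercube to show that each list has at least $(1-o(1))\,2^m/\sqrt{2\pi m}$ entries.
The argument goes through whether or not the two lists have anything in common.
How much must they overlap?
Each list may contain only a vanishing fraction of all partitions, so their sizes alone force no overlap at all.

Following \citet{JohnstonKa24}, we call a partition on both lists \emph{symEF1}.
Previous work on these partitions has mostly concerned their existence:
\begin{itemize}
\item A symEF1 partition exists for two agents with responsive valuations, and in particular with additive ones \citep{KyropoulouSuVo20}.
Assigning its bundles by a coin toss gives a lottery that is envy-free ex ante and EF1 ex post; see \citet{HosseiniPaXi26} for a recent application.
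\item For monotonic valuations, existence follows from a theorem of \citet{AlipourJa26} on two groups with at most five agents in total, by placing a copy of both agents in each group.
\item For two additive agents, \citet{JohnstonKa24} found two symEF1 partitions whenever there are four distinct items, and $2^{C-1}$ such partitions whenever an auxiliary graph on the items has $C$ components.
As they point out, this graph can be connected however many items there are.
\end{itemize}
To our knowledge, no worst-case lower bound that grows with $m$ has appeared, even for additive valuations.\footnote{Counting has also been pursued for EFX allocations among several agents \citep{NeohTe25}.}

In this note, we show that for two agents with arbitrary monotonic valuations, a uniformly random partition is symEF1 with probability at least $1/(10m)$.
We also determine the worst-case number of symEF1 partitions up to a factor of $1+o(1)$: it is $(\sqrt3/\pi+o(1))\,2^m/m$.
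One might expect the worst case to arise when the agents care about disjoint halves of the items, but unit values on disjoint halves give the larger constant $2/\pi$.
The optimal constant is attained when each agent cares about two thirds of the items, one third being of interest to both.
As a consequence, we obtain the order of the minimum number of EF1 allocations between a couple and a single agent.

\section{The Bounds}

Alice and Bob have valuations $u_1$ and $u_2$ over the subsets, or \emph{bundles}, of $M=\{1,\dots,m\}$, where $m\ge1$.
Valuations are \emph{monotonic}: $0=u_i(\emptyset)\le u_i(A)\le u_i(A')$ whenever $A\subseteq A'\subseteq M$.
For agent $i$, a bundle $A$ is
\begin{itemize}
\item \emph{EF1} if $A=M$ or $u_i(A)\ge u_i(M\setminus(A\cup\{a\}))$ for some $a\in M\setminus A$;
\item \emph{EFX} if $u_i(A)\ge u_i(M\setminus(A\cup\{a\}))$ for all $a\in M\setminus A$.
\end{itemize}
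A \emph{partition} is an unordered pair $\{A,M\setminus A\}$, so there are $2^{m-1}$ partitions.
A partition is EF1 (resp.\ EFX) for an agent if both of its bundles are, and it is \emph{symEF1} if it is EF1 for both Alice and Bob.

We first record why the counting question is specific to EF1 and to two agents.
The failure of EFX was already noted by \citet{JohnstonKa24}; the valuations we use for it come from \citet{Suksompong20}.

\begin{proposition}
For every $m\ge3$, there are two additive agents such that no partition is EFX for both, and three additive agents such that no partition into two bundles is EF1 for all three.
\end{proposition}

\begin{proof}
Let agent $i\in\{1,2\}$ value item $i$ at $m$ and every other item at $1$.
A partition that is EFX for agent $i$ must have $\{i\}$ as a bundle, and for $m\geq3$ this cannot hold for both agents.
Next, for each pair of items in $\{1,2,3\}$, take an agent who values these two items at $1$ and all others at $0$.
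A partition that is EF1 for all three agents would have to split all three pairs, which is impossible.
\end{proof}

Our main result shows that the picture is very different for EF1 and two agents.

\begin{theorem}
\label{thm:main}
Let $N(m)$ be the minimum number of symEF1 partitions over all pairs of monotonic valuations on $m$ items.
Then $N(m)\ge 2^m/(20m)$ for every $m\ge1$, and
\[
N(m)=\left(\frac{\sqrt3}{\pi}+o(1)\right)\frac{2^m}{m}\qquad\text{as }m\to\infty .
\]
The asymptotic value is attained by additive valuations with all item values in $\{0,1\}$.
\end{theorem}

The idea of the proof is as follows.
For each agent, the EF1 partitions separate the bundles that are too small from those that are too large.
We must bound the intersection of two such separators, which is a discrete counterpart of the waist problem of \citet{Gromov03} in codimension two.
To each bundle outside the intersection we attach an angle, with complementary bundles receiving opposite angles.
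The gradient of this angle cannot be small, because opposite angles occur equally often.
On the other hand, we choose the angle so that its gradient is controlled by the size of the intersection.

We need some notation from analysis on the hypercube \citep{ODonnell14}.
Identify a bundle with the point $x\in Q=\{-1,1\}^m$ in which $x_a=1$ exactly for the items $a$ of the bundle; its complement is then $-x$.
Let $x^a$ be $x$ with coordinate $a$ flipped, and let $\E$ denote expectation over a uniform $x\in Q$.
For any vector, matrix or tensor, $|\cdot|$ is the square root of the sum of the squared entries, and $|\cdot|_\infty$ is the largest absolute entry.
Functions on $Q$ are extended multilinearly to $\R^m$; products and compositions are always formed on $Q$ before extending.
For $x\in Q$ we write
\[
\partial_aF(x)=x_a\,\frac{F(x)-F(x^a)}2,\qquad E_aF(x)=\frac{F(x)+F(x^a)}2,\qquad \nabla F=(\partial_aF)_{a\in M}.
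\]
Here $\partial_a$ is the ordinary partial derivative of the extension, and $\E[x_aF]=\E[\partial_aF]$.

A \emph{$1$-form} is a family $\omega=(\omega_a)_{a\in M}$ of functions on $Q$ such that $\omega_a$ does not depend on $x_a$; in other words, it assigns a value to each edge of the hypercube.
We put $\langle\omega,\omega'\rangle=\E[\omega\cdot\omega']$.
A \emph{$2$-form} is an antisymmetric matrix $\Omega$ of functions such that $\Omega_{ab}$ depends on neither $x_a$ nor $x_b$.
Every real-valued $1$-form $\omega$ gives a $2$-form $d\omega$ by $(d\omega)_{ab}=\partial_a\omega_b-\partial_b\omega_a$.
For a $2$-form $\Omega$ and $x\in Q$, define
\[
[\Omega](x)=\max_{p,q}\,|p^{\top}\Omega(x)\,q|,
\]
where $p,q\in\{0,1\}^m$ are supported on $\{a:x_a=-1\}$ and $\{a:x_a=1\}$, respectively.

For $0\le\rho<1$, the \emph{noise operator} is $T_\rho F(x)=F(\rho x)=\E_YF(Y)$, where $Y\in Q$ has independent coordinates with means $\rho x_a$.
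It is self-adjoint, and $\partial_aT_\rho=\rho T_\rho\partial_a$.
Throughout, we write
\[
r=r(\rho)=(1-\rho^2)^{-1/2},\qquad \delta=r\,(Y-\rho x),\qquad \kappa=\sqrt{2/\pi},
\]
and note that $\int_0^1r\,d\rho=\pi/2$ and $\int_0^1\rho r\,d\rho=1$.
The variables $\delta_a$ are independent with mean $0$ and variance $1$, and multilinearity gives
\begin{equation}
\label{eq:grad}
(\partial_aF)(\rho x)=r\,\E_Y[\delta_aF(Y)].
\end{equation}
Our use of this formula follows the semigroup method of \citet{Ledoux94} and its discrete version due to \citet{IvanisviliHaVo20}.
The first lemma collects standard estimates.

\begin{lemma}
\label{lem:smooth}
Let $F$ map $Q$ to a Euclidean space, with $|F|\le1$ on $Q$. Let $x\in Q$ and $0\le\rho<1$.
\begin{enumerate}
\item[(a)] We have $|(\nabla F)(\rho x)|\le r$ and $|(\nabla^2F)(\rho x)|\le\sqrt2\,r^2$.
\item[(b)] If $\E F=0$, then the $1$-form $G=\int_0^1T_\rho\nabla F\,d\rho$ satisfies $|G|\le\pi/2$ on $Q$, and $\E[F'\cdot F]=\langle\nabla F',G\rangle$ for every function $F'$ with values in the same space.
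\item[(c)] For every $v\in\R^m$, we have $\E_Y|\delta\cdot v|\le\kappa|v|+2r|v|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Besides \eqref{eq:grad}, we have $\partial_a^2F=0$ and $(\partial_a\partial_bF)(\rho x)=r^2\,\E_Y[\delta_a\delta_bF(Y)]$ for $a\ne b$.
Thus (a) is Bessel's inequality for the orthonormal systems $(\delta_a)_a$ and $(\delta_a\delta_b)_{a<b}$.
The bound in (b) follows from (a).
Since $F(0)=\E F=0$, integrating along the segment from $0$ to $x$ gives $F=\sum_ax_aG_a$, which implies the identity in (b).

For (c), we use the mean central limit theorem in the form proved by \citet{Goldstein10}: if $X_1,\dots,X_m$ are independent with mean zero and total variance one, then the $L^1$ distance between the distribution function of $\sum_aX_a$ and the standard normal one is at most $\sum_a\E|X_a|^3$.
This distance bounds the difference between the first absolute moments.
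For $v\neq0$, take $X_a=v_a\delta_a/|v|$ and use $|\delta_a|\le2r$.
\end{proof}

The next lemma constructs the angle, and it is the only step of the lower bound that involves the valuations.
Removing a gradient part so that only the contribution of the singularities remains is a familiar device in the theory of vortices \citep{BethuelBrHe94}.

\begin{lemma}
\label{lem:angle}
Given two monotonic valuations, let $S$ be the set of $x\in Q$ such that $\{x,-x\}$ is symEF1.
There exist a function $\theta:Q\setminus S\to\R/2\pi\mathbb Z$ and a real $1$-form $\beta$ such that
\begin{enumerate}
\item[(a)] $\theta(-x)=\theta(x)+\pi$ for $x\notin S$, and $\theta(x^a)=\theta(x)-2x_a\beta_a(x)$ whenever $x,x^a\notin S$;
\item[(b)] $\langle\beta,\omega\rangle\le2\pi\int_0^1\rho\,\E\big[\one_S\,[T_\rho d\omega]\big]\,d\rho$ for every real $1$-form $\omega$;
\item[(c)] $\E|\beta|^2\le5\sqrt m$.
\end{enumerate}
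\end{lemma}

\begin{proof}
Put $f(x)=-1$ if $x$ is not EF1 for Alice, $f(x)=1$ if $-x$ is not EF1 for her, and $f(x)=0$ otherwise.
The first two cases exclude each other, since the better of two complementary bundles is EF1.
As observed by \citet{Suksompong20}, $f$ is odd, nondecreasing, and changes by at most $1$ along any edge.
Indeed, $A$ fails to be EF1 exactly when $u_1(A)<u_1(M\setminus(A\cup\{a\}))$ for all $a\in M$.
This property passes to subsets of $A$, and it implies that $M\setminus(A\cup\{a\})$ is EF1 for each $a\notin A$.
Define $g$ in the same way for Bob, so that $S=\{f=g=0\}$.

Let $P$ and $R$ be the indicators of $\{f=1\}$ and $\{g=-1\}$.
Define a $1$-form $\nu$ by
\[
\nu_a(y)=R(y)\big(P(y^a)-P(y)\big)\qquad\text{when }y_a=-1,
\]
and set
\[
\gamma(x)=\frac\pi2\big(\nu(x)-\nu(-x)\big),\qquad
\varphi(x)=\int_0^1\sum_ax_a\gamma_a(\rho x)\,d\rho,\qquad
\beta=\gamma-\nabla\varphi .
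\]
The formula for $\varphi$ is multilinear, and $\varphi$ is even because each $\gamma_a$ is odd.
For $x\notin S$, let $\sigma(x)$ be the first nonzero entry of $(f(x),g(x))$.
Put $\theta=-\varphi$ where $\sigma=1$, and $\theta=\pi-\varphi$ where $\sigma=-1$.

Since $\sigma$ is odd, $\theta(-x)=\theta(x)+\pi$.
Now consider an edge avoiding $S$, with lower endpoint $y$ and upper endpoint $y^a$.
By the properties of $f$ and $g$, the sign $\sigma$ changes along this edge in exactly two mutually exclusive cases: when $(f,g)(y)=(0,-1)$ and $f(y^a)=1$, and when $f(y)=-1$ and $(f,g)(y^a)=(0,1)$.
These are precisely the cases $\nu_a(y)=1$ and $\nu_a(-y)=1$.
Hence $\theta(y^a)-\theta(y)=2\gamma_a-2\partial_a\varphi=2\beta_a$ modulo $2\pi$, which proves (a).

For (b), we first compute $d\nu$.
Let $p_a(x)=P(x^a)(1-P(x))$ and $q_a(x)=R(x^a)(1-R(x))$.
If $p_a(x)=1$, then $x_a=-1$ and $f(x)=0$.
If $q_a(x)=1$, then $x_a=1$ and $g(x)=0$.
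For $a\ne b$ and $y_a=y_b=-1$, we have
\begin{align*}
2(d\nu)_{ab}(y)&=\nu_b(y^a)-\nu_b(y)-\nu_a(y^b)+\nu_a(y)\\
&=\big(R(y)-R(y^b)\big)\big(P(y^{ab})-P(y^b)\big)-\big(R(y)-R(y^a)\big)\big(P(y^{ab})-P(y^a)\big)\\
&=(p_aq_b)(y^b)-(p_bq_a)(y^a).
\end{align*}
Each of the last two products vanishes at the other three corners of the square, so $(d\nu)_{ab}=2E_aE_b(p_aq_b-p_bq_a)$.
Also $d\gamma(x)=\frac\pi2\big((d\nu)(x)+(d\nu)(-x)\big)$.
Therefore every $2$-form $\Omega$ satisfies
\begin{equation}
\label{eq:curl}
\sum_{a<b}\E[(d\gamma)_{ab}\Omega_{ab}]
=\pi\,\E\big[p(x)^\top\Omega(x)q(x)+p(-x)^\top\Omega(x)q(-x)\big]
\le2\pi\,\E\big[\one_S\,[\Omega]\big].
\end{equation}
In the last step, both terms vanish outside $S=-S$, and the second is bounded using the antisymmetry of $\Omega$.

Next, as in the proof of the Poincar\'e lemma, subtract
\[
\partial_b\varphi(x)=\int_0^1\Big(\gamma_b(\rho x)+\rho\sum_ax_a(\partial_b\gamma_a)(\rho x)\Big)d\rho
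\]
from $\gamma_b(x)=\int_0^1\frac{d}{d\rho}\big(\rho\gamma_b(\rho x)\big)\,d\rho$.
This gives $\beta_b=\int_0^1\rho\sum_ax_aT_\rho(d\gamma)_{ab}\,d\rho$, and hence
\begin{equation}
\label{eq:hodge}
\langle\beta,\omega\rangle
=\int_0^1\rho\sum_{a,b}\E\big[T_\rho(d\gamma)_{ab}\,\partial_a\omega_b\big]d\rho
=\int_0^1\rho\sum_{a<b}\E\big[(d\gamma)_{ab}\,(T_\rho d\omega)_{ab}\big]d\rho .
\end{equation}
Together with \eqref{eq:curl}, this proves (b).

Finally, $d\nabla\varphi=0$, so \eqref{eq:hodge} gives $\langle\beta,\nabla\varphi\rangle=0$ and thus $\E|\beta|^2\le\E|\gamma|^2$.
On any edge with $\gamma_a\ne0$ we have $\gamma_a^2=\pi^2/4$ and $\partial_af=1/2$.
Since $\partial_af\geq0$ everywhere,
\[
\E|\gamma|^2\le\frac{\pi^2}2\sum_a\E[\partial_af]=\frac{\pi^2}2\,\E\Big[f\sum_ax_a\Big]\le5\sqrt m.\qedhere
\]
\end{proof}

These two lemmas suffice for the bound $2^m/(20m)$.
The sharp constant requires two more, which exploit the fact that the vectors $p$ and $q$ in the definition of $[\Omega](x)$ are each confined to one side of the partition.
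The first is proved by a moment argument in the style of \citet{Chatterjee07}.

\begin{lemma}
\label{lem:div}
Let $\eta$ be a $1$-form with values in a Euclidean space, with $|\eta|\le K$ and $|\nabla\eta|\le K$ on $Q$.
Then $|\sum_ax_a\eta_a(x)|\le Km^{1/3}$ for all but an $O(m^{-2})$ fraction of $x\in Q$, where the implied constant is absolute.
\end{lemma}

\begin{proof}
Scale so that $K=1$, and let $D=\sum_ax_a\eta_a$.
From $\partial_aD=\eta_a+\sum_bx_b\partial_a\eta_b$ we get $|\nabla D|\le1+\sqrt m$, so $\sum_a|\eta_a||\partial_aD|\le2\sqrt m$.
For an integer $k\ge1$, the derivative of $z\mapsto|z|^{2k-2}z$ has operator norm at most $(2k-1)|z|^{2k-2}$, which is a convex function of $z$.
Since $\eta_a$ and $\partial_aD$ do not depend on $x_a$, it follows that
\begin{align*}
\E|D|^{2k}=\sum_a\E\big[\eta_a\cdot\partial_a(|D|^{2k-2}D)\big]
&\le(2k-1)\sum_a\E\big[|\eta_a|\,|\partial_aD|\,E_a(|D|^{2k-2})\big]\\
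&\le2(2k-1)\sqrt m\;\E|D|^{2k-2}.
\end{align*}
Hence $\E|D|^{24}=O(m^6)$, and Markov's inequality completes the proof.
\end{proof}

For a constant matrix, the second lemma is a sampling statement for the cut norm, of the kind studied by \citet{AlonVeKa03}.
Here the matrix may vary with the sample.

\begin{lemma}
\label{lem:quarter}
Fix $K,\varepsilon>0$, and let $\Omega$ be a $2$-form with $|\Omega|\le K$ and $|\nabla\Omega|\le K$ on $Q$.
If $m$ is sufficiently large, then
\[
[\Omega](x)\le\frac14\max_{t,t'\in\{0,1\}^m}t^\top\Omega(x)\,t'+\varepsilon m
\]
for all but an $O(m^{-2})$ fraction of $x\in Q$.
The threshold for $m$ and the implied constant depend only on $K$ and $\varepsilon$.
\end{lemma}

\begin{proof}
Choose a polynomial $\sum_{j=0}^Jc_j\tau^j$ that is within $\varepsilon/(2K)$ of $\tau_+=\max\{\tau,0\}$ on $[-1,1]$.
For $z\in\R^m$ let $\Phi_j(z)=|z|\,(z/|z|)^{\otimes j}$, with $\Phi_j(0)=0$.
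This map preserves norms.
It is $(j+1)$-Lipschitz, since its derivative has norm $1$ in the radial direction and at most $j$ in tangential directions.
The $a$th row $\Omega_a$ of $\Omega$ does not depend on $x_a$, so Lemma~\ref{lem:div} applies to the $1$-form $(\Phi_j(\Omega_a))_a$.
Thus, for all but an $O(m^{-2})$ fraction of $x$, the tensors $D_j=\sum_ax_a\Phi_j(\Omega_a)$ with $0\le j\le J$ all have norm $O(m^{1/3})$.

Fix such an $x$.
For a unit vector $w$, the sum $\sum_ax_a(\Omega_a\cdot w)_+$ differs from $\sum_jc_j\,D_j\cdot w^{\otimes j}$ by at most $\frac{\varepsilon}{2K}\sum_a|\Omega_a|\le\varepsilon\sqrt m/2$.
By homogeneity, for large $m$,
\[
\Big|\sum_ax_a(\Omega_a\cdot w)_+\Big|\le\varepsilon m\qquad\text{for all }w\in[-1,1]^m.
\]
Consequently, if $w\in[-1,1]^m$ and $v\in\{0,1\}^m$ is supported on coordinates where $x$ has one fixed sign $\pm$, then
\[
v^\top\Omega w\le\sum_a\frac{1\pm x_a}2\,(\Omega_a\cdot w)_+\le\frac12\,t^\top\Omega w+\frac{\varepsilon m}2,
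\]
where $t\in\{0,1\}^m$ marks the positive entries of $\Omega w$.
The same holds for $-w$, so $|v^\top\Omega w|\le\frac12|t^\top\Omega w|+\varepsilon m/2$ for some $t\in\{0,1\}^m$.
Now let $p,q$ attain $[\Omega](x)$.
Applying this bound first to $(v,w)=(p,q)$ and then, using $|t^\top\Omega q|=|q^\top\Omega t|$, to $(v,w)=(q,t)$, we obtain $[\Omega](x)\le\frac14|t^\top\Omega t'|+\varepsilon m$ for some $t,t'\in\{0,1\}^m$.
Exchanging $t$ and $t'$ if necessary removes the absolute value.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the construction.
Take three disjoint blocks $I_1,I_2,I_3$ of $k=\lfloor m/3\rfloor$ items each.
Agent $i$ is additive, with value $1$ for each item in $I_i\cup I_3$ and $0$ for the rest.
A partition is EF1 for agent $i$ exactly when it splits $I_i\cup I_3$ evenly.
Thus a bundle with $j$ items from $I_3$ belongs to a symEF1 partition exactly when it has $k-j$ items from each of $I_1$ and $I_2$.
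The number of symEF1 partitions is therefore $2^{m-3k-1}\sum_j\binom kj^3$.
The sum is the $k$th Franel number, and Stirling's formula gives
\[
\sum_j\binom kj^3\sim8^k\Big(\frac2{\pi k}\Big)^{3/2}\int_{-\infty}^\infty e^{-6\tau^2/k}\,d\tau=\frac{2\cdot8^k}{\sqrt3\,\pi k}.
\]
Hence this instance has $(\sqrt3/\pi+o(1))\,2^m/m$ symEF1 partitions.

For the lower bounds, fix any two monotonic valuations, take $S,\theta,\beta$ from Lemma~\ref{lem:angle}, and let $\mu=|S|/2^m$.
There are $|S|/2$ symEF1 partitions, so we must show that $\mu m\ge1/10$ and $\mu m\ge2\sqrt3/\pi-o(1)$.

For any real $1$-form $\omega$ and $t,t'\in\R^m$, formula \eqref{eq:grad} gives
\begin{equation}
\label{eq:W}
t^\top(T_\rho d\omega)(x)\,t'=r\,\E_Y[\omega(Y)\cdot W],\qquad\text{where }W=(\delta\cdot t)\,t'-(\delta\cdot t')\,t.
\end{equation}
Let $\alpha=\sqrt{|t|^2|t'|^2-(t\cdot t')^2}$ be the area of the parallelogram spanned by $t$ and $t'$.
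Then $\E_Y|W|^2=2\alpha^2$, and $\alpha\le m/2$ if $t,t'\in\{0,1\}^m$ have disjoint supports.
Therefore
\begin{equation}
\label{eq:crude}
[T_\rho d\omega](x)\le\frac{rm}{\sqrt2}\,\max_Q|\omega|\qquad\text{for all }x\in Q.
\end{equation}

Let $Z=(\cos\theta,\sin\theta)$ outside $S$ and $Z=0$ on $S$.
This function is odd and so has mean zero; let $G$ be the $1$-form associated with it by Lemma~\ref{lem:smooth}(b).
By Lemma~\ref{lem:angle}(a), $|\partial_aZ|\le|\beta_a|$ on edges avoiding $S$, while $|\partial_aZ|\le E_a\one_S$ on the other edges.
The $1$-form $\omega_a=\sgn(\beta_a)|G_a|$ satisfies $|\omega|\le\pi/2$, so Lemma~\ref{lem:angle}(b) and \eqref{eq:crude} yield
\[
1-\mu=\E|Z|^2=\langle\nabla Z,G\rangle\le\langle\beta,\omega\rangle+\E\Big[\one_S\sum_a|G_a|\Big]\le\frac{\pi^2}{\sqrt2}\,\mu m+\frac\pi2\,\mu\sqrt m .
\]
As $\pi^2/\sqrt2+\pi/2+1<10$, we conclude that $\mu m\ge1/10$.

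The rest of the proof obtains the sharp constant through a better choice of $\omega$.
We may assume that $\mu\le2/m$, since $2>2\sqrt3/\pi$.
Fix $\varepsilon\in(0,1)$.
From now on, the terms $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ and may depend on $\varepsilon$, but not on the valuations.
We write $\av_s$ for the average over $s\in[0,2\pi]$.

Let $h:\R\to[-1,1]$ be a smooth function with $h(\tau+\pi)=-h(\tau)$ that increases from $-1$ to $1$ on $[-\varepsilon\pi/2,\varepsilon\pi/2]$ and equals $1$ on $[\varepsilon\pi/2,\pi-\varepsilon\pi/2]$.
Then
\[
\av_sh(s)^2\ge1-\varepsilon\qquad\text{and}\qquad\av_s|h'(s)|=2/\pi .
\]
Put $K=\frac\pi2\max|h'|$, and choose $\rho_0\in(0,1)$ with $K\sqrt{1-\rho_0^2}\le\varepsilon$.
Let $H_s=h(\theta+s)$ outside $S$ and $H_s=0$ on $S$.
Each $H_s$ is odd; let $G_s$ be the $1$-form associated with it by Lemma~\ref{lem:smooth}(b).
We also need a weight $\chi$ that discounts the regions where $S$ is unusually dense:
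\[
B=\int_0^{\rho_0}T_\rho\one_S\,d\rho,\qquad\lambda=m^{-3/5},\qquad\chi=\frac\lambda{\lambda+B}.
\]
For $\rho\le\rho_0$, flipping one coordinate of $x$ changes the probability of each value of $Y$ by a factor of at most $2/(1-\rho_0)$.
The same is then true of $B$ and $\chi$.
Together with $\E B\le\mu$, this gives
\begin{equation}
\label{eq:chi}
E_a\chi=O(\chi),\qquad\chi B\le\lambda,\qquad|\partial_a\chi|\le|\partial_aB|/\lambda,\qquad\E[1-\chi]\le\mu/\lambda=o(1).
\end{equation}

On an edge $\{x,x^a\}$ avoiding $S$, Lemma~\ref{lem:angle}(a) gives $\partial_aH_s=\beta_a\ell_{s,a}$, where
\[
\ell_{s,a}(x)=\int_0^1h'\big(\theta(x)+s-2\tau x_a\beta_a(x)\big)\,d\tau .
\]
The substitution $\tau\mapsto1-\tau$ shows that $\ell_{s,a}(x)=\ell_{s,a}(x^a)$.
We may therefore define a new $1$-form $\omega$ by
\[
\omega_a=(E_a\chi)\,\av_s\big[\ell_{s,a}G_{s,a}\big]
\]
on edges avoiding $S$, and $\omega_a=0$ on all other edges.
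Note that $|\omega|\le K$ on $Q$.

\medskip
\noindent\emph{Step 1: A lower bound on $\langle\beta,\omega\rangle$.}
By \eqref{eq:chi} and Lemma~\ref{lem:smooth}(b),
\[
1-\varepsilon-o(1)\le\av_s\E[\chi H_s^2]
=\av_s\sum_a\E\Big[\big((E_a\chi)\,\partial_aH_s+(E_aH_s)\,\partial_a\chi\big)G_{s,a}\Big].
\]
In the term containing $\partial_aH_s$, the edges avoiding $S$ contribute exactly $\langle\beta,\omega\rangle$.
On the other edges $|\partial_aH_s|\le E_a\one_S$, so they contribute at most $\frac\pi2\mu\sqrt m=o(1)$.
To bound the term containing $\partial_a\chi$, fix $s$ and consider the $1$-form $\xi_a=\sgn(\partial_aB)|G_{s,a}|$.
By \eqref{eq:chi}, this term is at most
\[
\frac1\lambda\langle\nabla B,\xi\rangle=\frac1\lambda\int_0^{\rho_0}\rho\,\E\Big[\one_S\sum_ax_aT_\rho\xi_a\Big]d\rho .
\]
For $\rho\le\rho_0$, both $|T_\rho\xi|$ and $|\nabla T_\rho\xi|$ are $O(1)$, the latter by Lemma~\ref{lem:smooth}(a).
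Hence $\sum_ax_aT_\rho\xi_a$ is $O(\sqrt m)$ everywhere, and by Lemma~\ref{lem:div} it is $O(m^{1/3})$ on all but an $O(m^{-2})$ fraction of $Q$.
The last display is therefore $O\big(m^{3/5}(\mu m^{1/3}+m^{-3/2})\big)=o(1)$, and we obtain
\begin{equation}
\label{eq:lower}
\langle\beta,\omega\rangle\ge1-\varepsilon-o(1).
\end{equation}

\medskip
\noindent\emph{Step 2: A pointwise bound on $\omega$.}
We claim that for all $x\in Q$ and $v\in\R^m$,
\begin{equation}
\label{eq:flat}
\omega(x)\cdot v\le\kappa|v|+\Delta(x)\,|v|_\infty,\qquad\text{where }\Delta=C\big(\log m+\chi|\beta|\big)
\end{equation}
and $C$ depends only on $\varepsilon$.
By \eqref{eq:grad}, $|G_s(x)\cdot v|\le\int_0^1r\,\E_Y|\delta\cdot v|\,d\rho$.
Using Lemma~\ref{lem:smooth}(c) for $\rho\le1-1/m$, and $\E_Y|\delta\cdot v|\le\sqrt m\,|v|_\infty$ for larger $\rho$, we get
\begin{equation}
\label{eq:G}
|G_s(x)\cdot v|\le\frac\pi2\,\kappa|v|+O(\log m)\,|v|_\infty .
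\end{equation}
If $x\in S$, then $\omega(x)=0$ and the claim is trivial.
Otherwise, let $v'_a=v_aE_a\chi(x)$ if $x^a\notin S$, and $v'_a=0$ if $x^a\in S$.
Then $|v'_a|\le|v_a|$, and $|v'|_\infty=O(\chi(x)|v|_\infty)$ by \eqref{eq:chi}.
Since $|\ell_{s,a}-h'(\theta+s)|\le|\beta_a|\max|h''|$ and $\sum_a|\beta_a||G_{s,a}|\le\frac\pi2|\beta|$, at the point $x$ we have
\[
\omega\cdot v\le\av_s\big[\,|h'(\theta+s)|\,|G_s\cdot v'|\,\big]+O\big(\chi|\beta|\,|v|_\infty\big).
\]
Now \eqref{eq:flat} follows from \eqref{eq:G} and $\av_s|h'|=2/\pi$.
For later use, \eqref{eq:chi} and Lemma~\ref{lem:angle}(c) give
\begin{equation}
\label{eq:Delta}
\E[B\Delta^2]=O\big(\mu\log^2m+\lambda\sqrt m\big)=o(1).
\end{equation}

\medskip
\noindent\emph{Step 3: An upper bound on $\langle\beta,\omega\rangle$.}
Let $\rho\le\rho_0$ and $t,t'\in\{0,1\}^m$, and let $W$ and $\alpha$ be as above.
Suppose that $m_1$ coordinates lie only in the support of $t$, $m_2$ only in that of $t'$, and $m_3$ in both.
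Then
\[
\alpha^2=m_1m_2+m_2m_3+m_3m_1\le m^2/3 .
\]
(Equality corresponds to the three equal blocks of our construction.)
If $\alpha=0$, then $W=0$.
Otherwise $W$ lies in the plane spanned by $t$ and $t'$, so $|W|$ is $\pi/2$ times the average of $|W\cdot z|$ over the unit vectors $z$ of this plane.
We have $W\cdot z=\delta\cdot v$ for $v=(t'\cdot z)\,t-(t\cdot z)\,t'$.
This vector is $\alpha$ times a right-angle rotation of $z$, so $|v|=\alpha$, and $|v|_\infty\le2\sqrt m$.
Lemma~\ref{lem:smooth}(c) now gives $\E_Y|W|\le\frac\pi2\kappa\alpha+O(\sqrt m)$.
Moreover, $|W|_\infty\le|\delta\cdot t|+|\delta\cdot t'|$, so $\E_Y|W|_\infty^2\le4m$.
Substituting \eqref{eq:flat} into \eqref{eq:W}, and using $\frac\pi2\kappa^2=1$ and the Cauchy--Schwarz inequality, we find that
\[
t^\top(T_\rho d\omega)(x)\,t'\le\frac{rm}{\sqrt3}+O(\sqrt m)\Big(1+\sqrt{T_\rho(\Delta^2)(x)}\Big).
\]

By Lemma~\ref{lem:smooth}(a), $|T_\rho d\omega|$ and $|\nabla T_\rho d\omega|$ are $O(1)$ uniformly in $\rho\le\rho_0$.
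We apply Lemma~\ref{lem:quarter} to $T_\rho d\omega$ and use \eqref{eq:crude} on its exceptional set.
This gives
\[
\E\big[\one_S\,[T_\rho d\omega]\big]\le\mu m\Big(\frac r{4\sqrt3}+\varepsilon\Big)+o(1)+O(\sqrt m)\,\E\Big[\one_S\sqrt{T_\rho(\Delta^2)}\Big].
\]
By the Cauchy--Schwarz inequality and the self-adjointness of $T_\rho$, the integral of the last term over $\rho\in[0,\rho_0]$ is $O\big(\sqrt{\mu m\,\E[B\Delta^2]}\big)$, which is $o(1)$ by \eqref{eq:Delta}.
For the remaining values of $\rho$, inequality \eqref{eq:crude} gives
\[
\int_{\rho_0}^1\rho\,\E\big[\one_S\,[T_\rho d\omega]\big]d\rho\le K\mu m\sqrt{1-\rho_0^2}\le\varepsilon\mu m .
\]
Combining these estimates with Lemma~\ref{lem:angle}(b) and \eqref{eq:lower}, we arrive at
\[
1-\varepsilon-o(1)\le\langle\beta,\omega\rangle\le2\pi\mu m\Big(\frac1{4\sqrt3}+2\varepsilon\Big)+o(1).
\]
Since $\varepsilon$ was arbitrary, $\mu m\ge2\sqrt3/\pi-o(1)$, as required.
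\end{proof}

The theorem also applies to fair division between groups \citep{KyropoulouSuVo20}.
Suppose that Alice and Bob jointly receive one bundle and a third agent, Carol, receives the other.
Such an allocation is EF1 if each of the three agents finds the bundle of their own side EF1.

\begin{corollary}
Over all monotonic valuations on $m$ items, the minimum number of EF1 allocations between a group of two agents and a single agent is $\Theta(2^m/m)$.
\end{corollary}

\begin{proof}
Each partition that is symEF1 for Alice and Bob gives a different EF1 allocation when Carol takes a bundle that she weakly prefers, so Theorem~\ref{thm:main} provides the lower bound.
For the upper bound, take two disjoint blocks of $2k$ items, where $k=\lfloor m/4\rfloor$.
Let the valuations be additive, with value $1$ on the first block for Alice, on the second for Bob, and on both for Carol, and with value $0$ elsewhere.
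EF1 requires the couple to receive at least $k$ items of each block, and Carol to receive at least $2k$ items of their union.
Both blocks must then be split evenly, which leaves $2^{m-4k}\binom{2k}k^2=O(2^m/m)$ allocations.
\end{proof}

We have not determined $N(m)$ exactly.
Our construction raises the question of whether $N(3k)=\frac12\sum_j\binom kj^3$ for every $k\ge1$.

\end{document}
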